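\documentclass[12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\def\bfu{{\mathbf{u}}}
\def\bfv{{\mathbf{v}}}
\def\bfA{{\mathbf{A}}}
\def\bfB{{\mathbf{B}}}
\def\bfP{{\mathbf{P}}}
\def\cA{{\mathcal{A}}}
\def\cZ{{\mathcal{Z}}}
\def\cE{{\mathcal{E}}}
\def\cC{{\mathcal{C}}}
\def\dv{{\nabla\cdot}}
\newcommand{\opnorm}[1]{|\mkern-1.5mu|\mkern-1.5mu|#1|\mkern-1.5mu|\mkern-1.5mu|}

\begin{document}
\begin{frontmatter}
\title{Parameter-robust two-level preconditioning of mixed finite elements for tide models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The known weighted-norm preconditioner for the mixed finite element tide model has bounds that grow with the ratio $k/\epsilon$ of time step to Rossby number. We add a coarse correction that makes the bounds absolute constants and gives GMRES a fixed convergence rate. This holds for closed basins in the plane or on the sphere when the ratio $f/H$ of Coriolis parameter to depth is Lipschitz. The coarse space has dimension $O(1+(k/\epsilon)^2+1/\beta)$ on every mesh, where $\beta$ is the Burger number. For planar basins with smoothly varying $f/H$, moderate drag and large $k/\epsilon$, this order is optimal among low-rank corrections of weighted-norm preconditioners. For lowest-order triangular elements on a polygon, with bounded coefficient contrast, we also give a randomized solver whose work per unknown is $O(1+\beta^{-1/2}+hk/\epsilon)$ up to logarithmic factors.
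\end{abstract}
\end{frontmatter}

\section{Introduction}
Tides drive coastal currents and supply energy for mixing in the deep ocean, so tide models are in wide use. Mixed finite elements suit these models because they handle complicated coasts and respect the energy balance of the linearized rotating shallow water equations~\cite{CoKi}. Implicit time stepping then removes the stability restriction, at the price of a nonsymmetric linear system in every step.

Kirby and Kernell~\cite{KK} preconditioned this system with the Riesz map of a weighted $H(\mathrm{div})\times L^2$ inner product. They proved an inf-sup constant of $\sqrt3/6$ and a continuity constant of $\max\{2,1+k/\epsilon\}$, where $2k$ is the time step and $\epsilon$ is the Rossby number. The term $k/\epsilon$ comes from the Coriolis force. It remains in the multi-layer extension of Cotter, Kirby and Morris~\cite{CKM}, and we know of no later estimate that removes it.

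The purpose of this paper is to remove it. We consider impermeable coasts in the plane or on the sphere, and assume that $f/H$ is Lipschitz. With a coarse correction, the two constants become $1/6$ and $15$ for all meshes and parameters. The parameters enter only through the dimension of the coarse space, which is $O(1+(k/\epsilon)^2+1/\beta)$. Some such price is unavoidable. In a planar basin where $f/H$ varies smoothly and the drag is moderate, we prove that no choice of weights removes the factor $k/\epsilon$. We also prove that, for large $k/\epsilon$, a robust correction must have rank of the order just stated.

Combining a coarse solve with a symmetric preconditioner is an idea of Xu and Cai~\cite{XC}. We use the balancing form, studied for nonsymmetric matrices by Erlangga and Nabben~\cite{EN}. Spillane and Szyld~\cite{SS} obtain GMRES bounds by deflating the dominant eigenvectors of the skew part relative to the symmetric part. Our contribution is the analysis of that skew part for the tide model. It gives explicit coarse spaces, without eigenvector computations or elliptic regularity on the basin, and it determines how large they must be.

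Section~\ref{sec:model} sets out the discrete model. Section~\ref{sec:precond} contains the preconditioner, its analysis and the lower bound. Section~\ref{sec:cost} treats lowest-order triangular elements on polygons with bounded coefficient contrast. There, a reduction to directed graph Laplacians replaces $k/\epsilon$ by $\beta^{-1/2}+hk/\epsilon$ in the operation count, up to logarithms. Section~\ref{sec:conc} concludes. The paper is theoretical and reports no computations.

\section{Description of the discrete tide model}
\label{sec:model}
Let $\Gamma$ be a round sphere in $\mathbb R^3$ or a flat rectangular torus, and let $\Omega\subseteq\Gamma$ be a Lipschitz domain. We regard a bounded planar basin as a subset of a torus so large that distances in the basin are unchanged. The momentum $u$ and elevation $\eta$ satisfy
\[
\frac1H u_t+\frac{f}{\epsilon H}u^\perp+\frac{\beta}{\epsilon^2}\nabla\eta+\frac CH u=F,
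\qquad \eta_t+\dv u=0,
\]
with $u\cdot n=0$ on $\partial\Omega$. This is the boundary condition imposed in the code of~\cite{KK}, and our analysis relies on it. Here $\perp$ is rotation by $\pi/2$, the depth obeys $0<H_*\le H\le H^*$, the drag obeys $0\le C\le C^*$, and $|f|\le1$.

Let $V=H_0(\mathrm{div};\Omega)$. Its members, extended by zero, lie in $H(\mathrm{div};\Gamma)$. Let $V_h\subset V$ and $W_h\subset L^2(\Omega)$ be any finite element spaces with $\dv V_h\subset W_h$. Put
\[
\gamma=\frac k\epsilon,\qquad \alpha=\frac{1+Ck}{H},\qquad q=\frac fH,\qquad s(u,v)=\gamma(qu^\perp,v).
\]
We write $\alpha_*$ and $\alpha^*$ for the infimum and supremum of $\alpha$, and $q^*=\sup|q|$. We assume that $q$ has Lipschitz constant $L$ with respect to distance on $\Gamma$. By McShane's extension and truncation, it extends to $\Gamma$ with the same $L$ and $q^*$.

For $\bfu=(u,\eta)$ and $\bfv=(v,w)$, a Crank--Nicolson step of length $2k$ has the bilinear form
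\[
a(\bfu,\bfv)=(\alpha u,v)+s(u,v)+\frac{\beta}{\epsilon^2}\bigl[(\eta,w)-k(\eta,\dv v)+k(\dv u,w)\bigr].
\]
The weighted inner products are
\[
\langle u,v\rangle_V=(\alpha u,v)+\beta\gamma^2(\dv u,\dv v),\qquad
\langle\eta,w\rangle_W=\frac\beta{\epsilon^2}(\eta,w),
\]
and $\opnorm{\bfu}^2=\|u\|_V^2+\|\eta\|_W^2$. (The displayed formulas in~\cite{KK} vary slightly; this is the version implemented there.) Let $\bfA$, $P$ and $M$ be the matrices of $a$ and of the two inner products. We identify functions with their coefficient vectors. With $\bfP=\mathrm{diag}(P,M)$, Theorems~3.1 and~3.2 of~\cite{KK} state that
\begin{equation}
\label{eq:KK}
\tfrac{\sqrt3}{6}\opnorm{\bfu}\le\opnorm{\bfP^{-1}\bfA\bfu}\le\max\{2,1+\gamma\}\opnorm{\bfu}.
\end{equation}

Define $S:V_h\to V_h$ by $\langle Su,v\rangle_V=s(u,v)$, and put $\cA=I+S$. The operator $S$ is skew, $\|S\|\le\gamma q^*/\alpha_*$, and
\begin{equation}
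\label{eq:normal}
\|\cA u\|_V^2=\|\cA^*u\|_V^2=\|u\|_V^2+\|Su\|_V^2 .
\end{equation}
The map $Gu=k\dv u$ has norm at most one from $V_h$ to $W_h$. With $\zeta=\eta+Gu$, we have $a(\bfu,\bfv)=\langle\cA u,v\rangle_V+\langle\zeta,w-Gv\rangle_W$, so
\begin{equation}
\label{eq:factor}
\bfP^{-1}\bfA\bfu=(\cA u-G^*\zeta,\ \zeta).
\end{equation}
Thus $\zeta$ is found from a mass matrix solve, which is local for discontinuous $W_h$. What remains is the reduced system
\begin{equation}
\label{eq:reduced}
Au=b,\qquad A=P\cA .
\end{equation}

\section{Preconditioning}
\label{sec:precond}
Our estimates involve the wavenumber
\begin{equation}
\label{eq:Lambda}
\Lambda=\frac{\gamma L}{\alpha_*}+\frac{q^*}{\sqrt{\alpha_*\beta}}
\le \frac k\epsilon H^*L+q^*\sqrt{\frac{H^*}{\beta}} .
\end{equation}
Physically, the first term is the wavenumber below which Rossby waves can be too fast for the time step. The second is an inverse radius of deformation. We will show that the Coriolis term is harmless at scales smaller than $1/\Lambda$, and we treat the larger scales with a coarse solve.

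\subsection{Weighted norms with a coarse correction}
Given a subspace $V_0\subset V_h$, let $Zb\in V_0$ be the Galerkin solution of~\eqref{eq:reduced} in $V_0$. We precondition $A$ and $\bfA$ by multiplying by
\begin{equation}
\label{eq:B}
B=Z+(I-ZA)P^{-1}(I-AZ),\qquad \bfB=\mathrm{diag}(B,M^{-1}).
\end{equation}
Applying $B$ takes two coarse solves and one solve with $P$, for which multigrid methods are available~\cite{AFW}. We assume in this section that these solves are exact. Below, GMRES means GMRES for~\eqref{eq:reduced} with right preconditioner $B$ and initial guess $Zb$. Residuals are measured in the norm $\|r\|_{P^{-1}}=\|P^{-1}r\|_V$, which bounds the error by~\eqref{eq:normal}.

\begin{proposition}
\label{prop:abstract}
Let $\Theta\ge1$, and suppose that for each $v\in V_h$ there is $v_0\in V_0$ with
\begin{equation}
\label{eq:approx}
\|\cA(v-v_0)\|_V\le\Theta\|v\|_V .
\end{equation}
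Then for all $\bfu\in V_h\times W_h$,
\begin{equation}
\label{eq:twosided}
(4\Theta)^{-1}\opnorm{\bfu}\le\opnorm{\bfB\bfA\bfu}\le5\Theta^3\opnorm{\bfu},
\end{equation}
and the GMRES residuals satisfy $\|r_n\|_{P^{-1}}\le(1-\Theta^{-2})^{n/2}\|r_0\|_{P^{-1}}$.
\end{proposition}
\begin{proof}
Norms, adjoints and orthogonality on $V_h$ refer to $\langle\cdot,\cdot\rangle_V$. Put $\cZ=ZP$ and $R=I-\cZ\cA$. Testing the Galerkin equations with their solution gives $\|\cZ\|\le1$. The operator $R$ is a projection with kernel $V_0$ and range $\{w:\cA w\perp V_0\}$.

For $w$ in this range and any $v$, equations~\eqref{eq:normal} and~\eqref{eq:approx} give
\[
\langle\cA w,v\rangle_V=\langle w,\cA^*(v-v_0)\rangle_V\le\Theta\|w\|\|v\| .
\]
If $w=Ru$, then also $\|w\|^2=\langle\cA w,w\rangle_V=\langle\cA w,u\rangle_V$. Hence
\begin{equation}
\label{eq:R}
\|\cA Ru\|\le\Theta\|Ru\|,\qquad\|R\|\le\Theta .
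\end{equation}
The adjoint of $I-\cA\cZ$ is the projection $R$ formed with $-S$ in place of $S$, so its norm is also at most $\Theta$. Now
\[
BP=\cZ+R(I-\cA\cZ),\qquad BA=(I-R)+R\cA R=I+RSR,
\]
and therefore $\|BP\|\le2\Theta^2$ and $\|BA\|\le2\Theta^3$.

Next let $g=BAu$, so that $(I-R)g=(I-R)u$ and $Rg=R\cA Ru$. The vector $R\cA Ru-\cA Ru$ lies in $V_0$ and is thus orthogonal to $\cA Ru$. It follows that $\|Rg\|\ge\|\cA Ru\|\ge\|Ru\|$. Every projection in a Hilbert space satisfies $\|I-R\|\le\max\{1,\|R\|\}$~\cite{Szyld}, so $\|(BA)^{-1}\|\le2\Theta$.

By~\eqref{eq:factor}, $\bfB\bfA$ is the composition of $(u,\eta)\mapsto(u,\zeta)$ with
\[
\begin{bmatrix}BA&-BPG^*\\0&I\end{bmatrix},
\quad\text{whose inverse is}\quad
\begin{bmatrix}(BA)^{-1}&\cA^{-1}G^*\\0&I\end{bmatrix}.
\]
Summing squares of block norms bounds these by $3\Theta^3$ and $\sqrt6\,\Theta$. The first map and its inverse have norm at most $(1+\sqrt5)/2$. This proves~\eqref{eq:twosided}.

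Finally, let $\rho=P^{-1}r$ for a residual $r$, and suppose $\rho\perp V_0$, as holds initially. Then $w=Br=R\rho$ satisfies $w-\rho\in V_0$ and $\cA w\perp V_0$. Hence $\|w\|\ge\|\rho\|$ and $\langle\cA w,\rho\rangle_V=\|w\|^2$. A Richardson step of length $\Theta^{-2}$ replaces $\rho$ by $\rho'=\rho-\Theta^{-2}\cA w$, which is again orthogonal to $V_0$. By~\eqref{eq:R},
\[
\|\rho'\|^2\le\|\rho\|^2-\Theta^{-2}\|w\|^2\le(1-\Theta^{-2})\|\rho\|^2 .
\]
GMRES minimizes the residual over a set containing the Richardson iterate.
\end{proof}

\subsection{The Coriolis term at small scales}
The following lemma uses the integration by parts behind the div-curl lemma of Murat and Tartar. We write $\nabla^\perp\psi=(\nabla\psi)^\perp$ and take $L^2$ norms over $\Gamma$.

\begin{lemma}
\label{lem:key}
Let $w\in V$ have the form $w=\nabla^\perp\psi+e$ on $\Gamma$, with $\psi\in H^1(\Gamma)$. Then for all $v\in V$,
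\begin{equation}
\label{eq:ibp}
s(w,v)=\gamma(\psi,\nabla q\cdot v+q\dv v)+\gamma(qe^\perp,v).
\end{equation}
If $\|\psi\|\le\ell X$ and $\|e\|\le\ell Y$, then
\[
|s(w,v)|\le\ell\Lambda\,(\alpha_*X^2+\beta\gamma^2Y^2)^{1/2}\|v\|_V .
\]
\end{lemma}
\begin{proof}
We have $w^\perp=-\nabla\psi+e^\perp$ and $qv\in H(\mathrm{div};\Gamma)$. Integration by parts on $\Gamma$ gives~\eqref{eq:ibp}, and hence
\[
|s(w,v)|\le\gamma\ell LX\|v\|+\gamma\ell q^*\bigl(X\|\dv v\|+Y\|v\|\bigr).
\]
Put $J=(\alpha_*X^2+\beta\gamma^2Y^2)^{1/2}\|v\|_V$. Then $X\|v\|\le J/\alpha_*$. Cauchy--Schwarz in $\mathbb R^2$ gives $\gamma\sqrt{\alpha_*\beta}\,(X\|\dv v\|+Y\|v\|)\le J$.
\end{proof}

Partition $\Gamma$ into patches $\omega_1,\dots,\omega_m$ on which the Poincar\'e inequality $\|g-\bar g\|_{\omega_i}\le\ell\|\nabla g\|_{\omega_i}$ holds, $\bar g$ being the mean. The patches need not fit the mesh or the coast. We may use an $n\times n$ grid on the torus, or the radial projection of such grids on the faces of a cube. In both cases $m\le6n^2$ and $\ell\le c_\Gamma/n$, where $c_\Gamma$ denotes a constant depending only on $\Gamma$. Let
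\[
V_1=\Bigl\{w\in V_h:\ \int_{\omega_i}w=0,\ \int_{\omega_i}\dv w=0\ \text{ for all }i\Bigr\},
\]
where the first integral is taken in Cartesian components. Let $V_0$ be the $V$-orthogonal complement of $V_1$ in $V_h$. It is spanned by the results of applying $P^{-1}$ to these moments, as in the construction of~\cite{MP}, and $\dim V_0\le4m$. Our main result is the following.

\begin{theorem}
\label{thm:main}
For this coarse space, \eqref{eq:approx} holds with $\Theta=\sqrt{1+\ell^2\Lambda^2}$. In particular, there is a choice with $\dim V_0\le c_\Gamma(1+\Lambda^2)$ for which
\[
\tfrac16\opnorm{\bfu}\le\opnorm{\bfB\bfA\bfu}\le15\opnorm{\bfu},
\qquad
\|r_n\|_{P^{-1}}\le2^{-n/2}\|r_0\|_{P^{-1}} .
\]
\end{theorem}
\begin{proof}
Let $w\in V_1$. The Hodge decomposition on $\Gamma$ reads $w=\nabla^\perp\psi+\nabla\phi$, with $\psi$ of mean zero. There is no harmonic part: the sphere has no harmonic fields, and on the torus they are constant while $\int_\Gamma w=0$. Since $\dv w$ has zero mean on each patch,
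\[
\|\nabla\phi\|^2=-(\dv w,\phi)\le\ell\|\dv w\|\|\nabla\phi\| .
\]

To estimate $\psi$, solve $-\Delta\theta=\psi$ on $\Gamma$ and let $z_j$ be the Cartesian components of $\nabla^\perp\theta$. If $K$ is the constant curvature of $\Gamma$, then $\sum_j|\nabla z_j|^2=|\nabla^2\theta|^2+K|\nabla\theta|^2$, the last term coming from the normal part of the derivative. By Bochner's formula, the integral of this quantity is $\|\Delta\theta\|^2=\|\psi\|^2$. Subtracting patch means from each $z_j$ gives
\[
\|\psi\|^2=(w,\nabla^\perp\theta)\le\ell\|w\|\|\psi\| .
\]
Lemma~\ref{lem:key} now applies with $X=\|w\|$ and $Y=\|\dv w\|$, so
\begin{equation}
\label{eq:small}
\|Sw\|_V\le\ell\Lambda\|w\|_V\qquad\text{for all }w\in V_1 .
\end{equation}
Taking $v_0$ to be the orthogonal projection of $v$ and using~\eqref{eq:normal} proves~\eqref{eq:approx}. For the second statement, take the smallest $n\ge1$ with $c_\Gamma\Lambda/n\le1$, and apply Proposition~\ref{prop:abstract} with $\Theta=\sqrt2$.
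\end{proof}

These bounds are independent of the mesh, the element, the coastline, and all of $k,\epsilon,\beta,C,f,H$. By~\eqref{eq:Lambda}, the bound on $\dim V_0$ is independent of $h$ and $C$. The method is of interest when $\Lambda^2$ is small compared with $\dim V_h$; otherwise $V_0$ may be all of $V_h$.

\subsection{Using a coarse mesh}
The space above needs up to $4m$ solves with $P$ to set up. On a polygon we can avoid this by discretizing the tide model on a coarse mesh. The coarse matrix is then sparse, and the constants acquire a dependence on the contrast $\alpha^*/\alpha_*$.

\begin{theorem}
\label{thm:mesh}
Let $\Omega$ be a planar Lipschitz polygon, not necessarily convex or simply connected. Let $V_0\subset V_h$ be the lowest-order Raviart--Thomas space on a triangulation with diameters at most $d$. Then~\eqref{eq:approx} holds with
\[
\Theta=c\bigl(\sqrt{\alpha^*/\alpha_*}+d\Lambda\bigr),
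\]
where $c$ depends only on the shape regularity of that triangulation.
\end{theorem}
\begin{proof}
If $\sqrt{\alpha_*}\,d\ge\sqrt\beta\,\gamma$, then $\|S\|\le\gamma q^*/\alpha_*\le d\Lambda$ and we take $v_0=0$. So assume the opposite inequality. Given $v\in V_h$, the number $X=\|v\|+2d\|\dv v\|$ then satisfies $\sqrt{\alpha_*}X\le3\|v\|_V$. We construct a decomposition of the kind used by Sch\"oberl~\cite{Sch}, with a nodal comparison argument as in Veeser~\cite{Veeser}. A bar denotes the mean over a coarse triangle $T$.

On each $T$, let $e$ be the gradient of the solution of the homogeneous Neumann problem with $\dv e=\dv v-\overline{\dv v}$. Then $e\in V$, and the Poincar\'e inequality on a convex set gives $\|e\|_T\le d\|\dv v\|_T$. Choose $y\in V_0$ with $\dv y=\overline{\dv v}$, which is possible because $\int_\Omega\dv v=0$. The field $v-e-y$ is divergence-free with zero normal trace. It therefore equals $\nabla^\perp\chi$, where $\chi\in H^1(\Omega)$ is constant on each boundary component.

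Let $\chi_T$ be the affine function with the same mean and mean gradient as $\chi$ on $T$, and put $\rho_T=\|\nabla(\chi-\chi_T)\|_T$. On $T$ we have $y-\bar y=\frac12(\dv y)(x-\bar x)$, so
\[
\rho_T\le\|v-e-(y-\bar y)\|_T\le\|v\|_T+2d\|\dv v\|_T,
\qquad\sum_T\rho_T^2\le X^2 .
\]
The Poincar\'e and trace inequalities give $\|\chi-\chi_T\|_T\le cd\rho_T$ and $\|\chi-\chi_T\|_{\partial T}\le c\,(\operatorname{diam}T)^{1/2}\rho_T$. Hence $|\chi_T-\chi_{T'}|\le c(\rho_T+\rho_{T'})$ on a common edge, and $|\chi_T-\chi|\le c\rho_T$ on a boundary edge.

Define a continuous piecewise linear $\chi_0$ as follows. At a boundary vertex it takes the boundary value of $\chi$. At an interior vertex it takes the value of $\chi_T$ for any one adjacent $T$. Passing from triangle to triangle around a vertex $p$ of $T$, we find $|\chi_0(p)-\chi_T(p)|\le c\sum_{T'\ni p}\rho_{T'}$. By scaling and summation, $\psi=\chi-\chi_0\in H^1_0(\Omega)$ satisfies $\|\psi\|\le cdX$ and $\|\nabla\psi\|\le cX$.

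Take $v_0=y+\nabla^\perp\chi_0\in V_0$. Then $w=v-v_0=\nabla^\perp\psi+e$ satisfies $\|w\|\le cX$ and $\|\dv w\|\le\|\dv v\|$. Thus $\|w\|_V\le c\sqrt{\alpha^*/\alpha_*}\,\|v\|_V$. Lemma~\ref{lem:key}, with $\psi$ and $e$ extended by zero, gives $\|Sw\|_V\le cd\Lambda\|v\|_V$.
\end{proof}

For bounded contrast, a coarse mesh of size $1/\Lambda$ is therefore enough, however fine the computational mesh is.

\subsection{Dropping the coarse space}
With $V_0=\{0\}$ we return to the Riesz map of~\cite{KK}. The bound on $\|S\|$ then gives $O((1+\gamma)\log(2/\tau))$ iterations for a relative residual $\tau\in(0,1)$~\cite{Wid}. The estimate~\eqref{eq:small} and the usual argument for superlinear convergence lower the exponent of $\gamma$.

\begin{corollary}
With $V_0=\{0\}$, unrestarted GMRES reaches relative residual $\tau$ in at most $c_\Gamma\bigl[(\Lambda\log(2/\tau))^{2/3}+\log(2/\tau)\bigr]$ steps.
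\end{corollary}
\begin{proof}
We may assume $\Lambda>0$. For $m\ge1$, \eqref{eq:small} shows that at most $c_\Gamma m$ eigenvalues $\pm it_j$ of $S$ have modulus above $\delta=c_\Gamma\Lambda/\sqrt m$. The polynomial $((z-1)^2+t_j^2)/(1+t_j^2)$ equals one at zero, vanishes at $1\pm it_j$, and has modulus at most one on the segment $[1-i\delta,1+i\delta]$. Multiply these factors by the Chebyshev polynomial of even degree $n$ for the segment, normalized at zero. The product is at most $2(1+1/\delta)^{-n}$ in modulus on the spectrum of the normal operator $\cA$. Hence $O(m+(1+\delta)\log(2/\tau))$ steps suffice. Take $m=\lceil(\Lambda\log(2/\tau))^{2/3}\rceil$.
\end{proof}

\subsection{Necessary size of the correction}
One might hope that better weights would make the coarse space unnecessary. Consider a general weighted norm
\[
\|\bfu\|_N^2=(Nu,u)+(\nu\dv u,\dv u)+\frac\beta{\epsilon^2}(\varpi\eta,\eta).
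\]
Here $N$ is a symmetric matrix field and $\nu,\varpi$ are scalar fields, all measurable, bounded and uniformly positive. They may depend in any way on the parameters and coefficients, but not on $h$. Let $\bfP_N$ be the matrix of this norm, and let $\bfB_h=\bfP_N^{-1}+\mathbf K_h$, where $\mathbf K_h$ is any matrix of rank at most $r$. Let $\kappa_h$ be the ratio of the largest to the smallest value of $\|\bfB_h\bfA\bfu\|_N/\|\bfu\|_N$. The preconditioner~\eqref{eq:B} has this form with $r=2\dim V_0$.

\begin{theorem}
\label{thm:lower}
Let $\Omega$ be planar and $C^*k\le1$. Suppose that $q$ is continuously differentiable and nonconstant on some disc in $\Omega$, and that the spaces $V_h\times W_h$ approximate every member of $V\times L^2(\Omega)$ as $h\to0$. Then
\[
\liminf_{h\to0}\kappa_h\ge c\max\Bigl\{\frac{\gamma}{\sqrt{r+1}},\ \min\bigl\{\gamma,(\beta(r+1))^{-1/3}\bigr\}\Bigr\},
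\]
where $c>0$ depends only on $\Omega$, $f$ and $H$.
\end{theorem}
\begin{proof}
We first reduce to the continuous problem. Let $\mathcal T$ represent $a$ on $V\times L^2(\Omega)$ in the $N$ inner product. It is invertible by the continuous version of~\eqref{eq:factor}. With $U$ ranging over subspaces of dimension $r+1$, put
\[
\sigma_+=\sup_U\min_{\bfu\in U}\frac{\|\mathcal T\bfu\|_N}{\|\bfu\|_N},\qquad
\sigma_-=\inf_U\max_{\bfu\in U}\frac{\|\mathcal T\bfu\|_N}{\|\bfu\|_N},\qquad
\kappa=\frac{\sigma_+}{\sigma_-}.
\]
The orthogonal projections $Q_h$ onto $V_h\times W_h$ converge strongly to $I$, and $\bfP_N^{-1}\bfA=Q_h\mathcal T$ on the discrete space. For fixed $U$ and small $h$, the space $Q_hU$ has dimension $r+1$. It thus contains a nonzero vector annihilated by $\mathbf K_h\bfA$. Evaluating on such vectors gives $\liminf\kappa_h\ge\kappa$.

Next we bound the weights. The spectral subspaces of $\mathcal T^*\mathcal T$ for $[0,\sigma_-^2)$ and $(\sigma_+^2,\infty)$ have dimension at most $r$. So every weakly null sequence, real or complex, satisfies
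\[
\sigma_-\|\bfu_n\|_N-o(1)\le\|\mathcal T\bfu_n\|_N\le\sigma_+\|\bfu_n\|_N+o(1).
\]
We apply this to three sequences built from $g_n=\chi e^{in\xi\cdot x}$, where $\chi\in C_c^\infty(\Omega)$ is real and $|\xi|=1$.

For $\bfu_n=(n^{-1}\nabla^\perp g_n,0)$, the divergence vanishes and Lemma~\ref{lem:key} shows that the Coriolis term tends to zero in the dual norm. Hence, with $t=\xi^\perp$,
\[
\sigma_-^2\int\chi^2\,t\cdot Nt\le\int\chi^2\alpha^2\,t\cdot N^{-1}t .
\]
Varying $\chi$, and $t$ over a countable dense set, gives this inequality pointwise almost everywhere for all $t$. A leading eigenvector of $N$ then shows that $\sigma_-N\le\alpha I$.

For $\bfu_n=(n^{-2}\nabla g_n,0)$, the field tends to zero in $L^2$ and its divergence is $-g_n+O(1/n)$. The same reasoning gives $\sigma_-^2\nu\le\beta\gamma^2/\varpi$. For $\bfu_n=(0,g_n)$, testing with $\bfu_n$ gives $1\le\sigma_+\varpi$. Together, these yield
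\begin{equation}
\label{eq:weights}
\sigma_-\|(v,0)\|_N^2\le\alpha^*\|v\|^2+\kappa\beta\gamma^2\|\dv v\|^2,
\qquad\alpha^*\le2/H_* .
\end{equation}

Finally we choose $U$. There is a point $x_0$ with $q(x_0)\ne0$ and, after a rotation, $\nabla q(x_0)=(0,q_0)$ with $q_0>0$. Fix a nonzero $\theta$ that is smooth and compactly supported in the unit disc. A small fixed square around $x_0$ contains $r+1$ disjoint discs with centers $x_j$ and radius $\rho=c(r+1)^{-1/2}$. Put $u_j=\nabla^\perp[\theta((x-x_j)/\rho)]$, and let $U$ be the span of the $(u_j,0)$. We test $u=\sum c_ju_j$, where $\sum c_j^2=1$, against $v=\sum c_jv_j$ for two choices of $v_j$. In both cases $\|u\|$ and $\|v\|$ are constants, by scaling.

First take $v_j=-\nabla^\perp[(\partial_1\theta)((x-x_j)/\rho)]$, which is divergence-free. If $\nabla q$ were constant, \eqref{eq:ibp} would give $s(u_j,v_j)=\gamma\rho q_0\|\partial_1\theta\|^2$. By continuity of $\nabla q$, at least half of this value remains when the square is small enough. Thus~\eqref{eq:weights} gives $\kappa\ge c\gamma\rho-c'$. Since $\kappa_h\ge1$, the first bound follows.

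Now take $v_j=\operatorname{sign}(q(x_0))\,u_j^\perp$. Then $a((u,0),(v,0))=\gamma\int|q||u|^2\ge c\gamma$ and $\|\dv v\|\le c'/\rho$. By~\eqref{eq:weights},
\[
\kappa^2(1+\kappa\beta\gamma^2/\rho^2)\ge c\gamma^2 .
\]
Hence $\kappa\ge c\min\{\gamma,(\rho^2/\beta)^{1/3}\}$, which is the second bound.
\end{proof}

With $r=0$, the theorem shows that no choice of weights improves the order $k/\epsilon$ in~\eqref{eq:KK}. If instead we require $\kappa_h\le\kappa^*$ for all small $h$, and $\gamma>\kappa^*/c$, then $r+1\ge c(\kappa^*)(\gamma^2+1/\beta)$. This matches the dimension in Theorem~\ref{thm:main}. The experiments in~\cite{KK} have constant $f/H$, so the lower bound does not apply to them.

\section{Computational cost}
\label{sec:cost}
We now give an operation count that does not assume an exact coarse solve. Boman, Hendrickson and Vavasis~\cite{BHV} used graph Laplacians for symmetric finite element systems. The Coriolis term leads us to directed graphs.

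A matrix $\mathcal L$ is an \emph{Eulerian Laplacian} if its off-diagonal entries are nonpositive and its rows and columns sum to zero. We use the following result of Cohen et al.~\cite[Theorem~1.1 and Corollary~1.2]{Cohen}. Suppose that $\mathcal L$ has order $n$, has $m$ nonzeros and has a connected graph, and that $b\perp\mathbf 1$. Then $\mathcal Lx=b$ can be solved to relative accuracy $\tau'<1/2$, in the seminorm of $\mathcal L+\mathcal L^T$, in $O(m\log^{O(1)}n\,\log(1/\tau'))$ exact arithmetic operations with high probability. The random choices are confined to an approximate factorization, computed once for each matrix.

In this section $\Omega$ is a planar Lipschitz polygon, and $V_h$ is the lowest-order Raviart--Thomas space on $n_h$ triangles with diameters between $h_{\min}$ and $h$. Constants may depend on $\Omega$, the shape regularity and $\alpha^*/\alpha_*$. Let $q_T$ be the mean of $q$ on $T$, and let $\omega\le\min\{2q^*,2Lh\}$ be the largest jump of these means across an edge. Put
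\[
\mu=1+\frac{\gamma\omega}{\alpha_*}+\min\Bigl\{\frac{\gamma q^*}{\alpha_*},\frac{q^*}{\sqrt{\alpha_*\beta}}\Bigr\},
\]
and let $\Xi$ be the sum of $n_h$, $h_{\min}^{-1}$, $\gamma^{\pm1}$, $\beta^{\pm1}$, $\alpha_*^{\pm1}$ and $q^*$.

\begin{theorem}
\label{thm:cost}
With high probability, the assembled system~\eqref{eq:reduced} can be solved to relative accuracy $\tau<1/2$ in $\|\cdot\|_V$ in $O(\mu\,n_h\log^{O(1)}(\Xi/\tau))$ arithmetic operations.
\end{theorem}
\begin{proof}
Let $u_e$ be the flux of $u$ through an interior edge $e$, and define
\[
[u,v]=\alpha_*\sum_eu_ev_e+\beta\gamma^2(\dv u,\dv v).
\]
By scaling, its norm $|\cdot|$ is equivalent to $\|\cdot\|_V$. Let $Q$ be the $[\cdot,\cdot]$-orthogonal projection onto the divergence-free fields. Then $(I-Q)u$ minimizes $\sum y_e^2$ among fields $y\in V_h$ with the same divergence as $u$. So $\|Qu\|\le c\|u\|$, and the inf-sup stability of the Raviart--Thomas pair gives $\|(I-Q)u\|\le c\|\dv u\|$. Define
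\[
[S_0u,v]=s(Qu,Qv),\qquad[\cE u,v]=\langle u,v\rangle_V+s(u,v)-s(Qu,Qv).
\]
The last two terms equal $s((I-Q)u,v)+s(Qu,(I-Q)v)$. They are bounded both by $c\gamma q^*\|u\|\|v\|$ and by $c\gamma q^*(\|\dv u\|\|v\|+\|u\|\|\dv v\|)$. Hence $|\cE|\le c\mu$, while $[\cE u,u]\ge c_0|u|^2$. Choose $\sigma=c_1\mu$ so that $\sigma\ge2|\cE|$ and $\sigma\alpha_*\ge\gamma\omega$.

The system reads $(\cE+S_0)u=g$, where $g$ represents $b$ in $[\cdot,\cdot]$. We use the Peaceman--Rachford iteration, in the manner of Bai, Golub and Ng~\cite{BGN}. With $\cC(Y)=2\sigma(\sigma+Y)^{-1}-I$, it is
\[
z_0=0,\qquad z_{n+1}=\cC(S_0)\bigl(\cC(\cE)z_n+g\bigr)+g,
\]
and its fixed point is $z=(\sigma+\cE)u$. Since $S_0$ is skew, $\cC(S_0)$ is an isometry. Moreover,
\[
|(\sigma+\cE)x|^2-|(\sigma-\cE)x|^2=4\sigma[\cE x,x]\ge\frac{c_0}{\sigma}|(\sigma+\cE)x|^2,
\]
so $|\cC(\cE)|^2\le1-c_0/\sigma$. Thus $(\sigma+\cE)^{-1}z_n$ has relative error at most $\tau/2$ after $O(\mu\log(1/\tau))$ steps.

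We next reduce each step to Eulerian systems. Divergence-free members of $V_h$ have the form $\nabla^\perp\psi$, where $\psi$ is continuous, piecewise linear, and constant on each boundary component. We have $(\sigma+S_0)^{-1}y=\sigma^{-1}(I-Q)y+\nabla^\perp\psi$, where
\begin{equation}
\label{eq:stream}
\sigma[\nabla^\perp\psi,\nabla^\perp\chi]+s(\nabla^\perp\psi,\nabla^\perp\chi)=[y,\nabla^\perp\chi]
\end{equation}
for all such $\chi$. On a triangle, $\int_T\nabla^\perp\psi\cdot\nabla\chi=\frac12\sum(\psi_i\chi_j-\psi_j\chi_i)$, summed over the counterclockwise edges $ij$. Boundary edges contribute nothing. So the left side of~\eqref{eq:stream} is
\[
\sum_{e=ij}\Bigl\{\sigma\alpha_*(\psi_i-\psi_j)(\chi_i-\chi_j)+\frac\gamma2(q_T-q_{T'})(\psi_i\chi_j-\psi_j\chi_i)\Bigr\},
\]
where $T$ and $T'$ lie to the left and right of the interior edge from $i$ to $j$. Regard each boundary component as a single vertex. The off-diagonal entries are nonpositive because $\sigma\alpha_*\ge\gamma\omega$. The row and column sums vanish because both sides of~\eqref{eq:stream} are unchanged by adding constants to $\psi$ or $\chi$. This is an Eulerian system. The projection $Q$ is computed from the same system without the term $s$.

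To apply $\cE$ and compute $g$, we also need to invert the matrix $\alpha_*I+\beta\gamma^2D^TM_0^{-1}D$ of $[\cdot,\cdot]$. Here $D$ is the signed incidence matrix of triangles and interior edges, and $M_0$ is the diagonal matrix of areas. The Woodbury formula reduces this to a solve with $DD^T+\alpha_*\beta^{-1}\gamma^{-2}M_0$. Adding one grounded vertex makes that matrix a symmetric graph Laplacian. Finally, $(\sigma+\cE)^{-1}$ is given by a Neumann series with ratio at most $1/2$.

It remains to account for inexact solves. All the matrices above, their inverses where used (modulo constants for Laplacians), and the constants relating the norms are bounded by a fixed power of $\Xi$. Perform each Laplacian solve to accuracy $\tau'$, and keep $O(\log(1/\tau'))$ terms of the Neumann series. An application of $\cE$ or $(\sigma+S_0)^{-1}$ consists of a bounded number of solves and sparse products, and errors in the series are damped geometrically. One step is therefore perturbed by at most $\Xi^{O(1)}\tau'(|z_n|+|u|)$. For $\tau'=\tau\,\Xi^{-c_2}$ with $c_2$ large, the contraction absorbs these errors. Each step then costs $O(n_h\log^{O(1)}(\Xi/\tau))$ operations.
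\end{proof}

For fixed $f$ and $H$,
\[
\mu=O\bigl(1+\min\{k/\epsilon,\ \beta^{-1/2}+hk/\epsilon\}\bigr).
\]
At fixed $\beta$, the cost is thus nearly linear for all $k\le\epsilon/h$, whereas~\eqref{eq:KK} is uniform only for $k=O(\epsilon)$. The theorem also applies to the coarse problem of Theorem~\ref{thm:mesh}, whatever the order of $V_h$. There $d\Lambda\le1$ gives $\mu=O(1+\beta^{-1/2})$.

\section{Conclusions}
\label{sec:conc}
For closed planar or spherical basins with Lipschitz $f/H$, a coarse correction turns the weighted-norm preconditioner of Kirby and Kernell into one with absolute bounds and a fixed GMRES rate. The correction needs $O(1+\Lambda^2)$ unknowns on any mesh. In the setting of Theorem~\ref{thm:lower}, with $k/\epsilon$ large, this order cannot be reduced.

Several questions remain. Our estimates do not cover open boundaries, and for depths with jumps Lemma~\ref{lem:key} no longer applies. We also do not know whether the terms $\beta^{-1/2}$ and $hk/\epsilon$ can be removed from the operation count. On the practical side, the method of Theorem~\ref{thm:mesh} uses only standard components and should be tested on realistic bathymetry.

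\begin{thebibliography}{99}
\bibitem{CoKi} C.~J. Cotter, R.~C. Kirby, Mixed finite elements for global tide models, Numer. Math. 133 (2016) 255--277.
\bibitem{KK} R.~C. Kirby, T. Kernell, Preconditioning mixed finite elements for tide models, Comput. Math. Appl. 82 (2021) 212--227; arXiv:2003.01632.
\bibitem{CKM} C.~J. Cotter, R.~C. Kirby, H. Morris, Weighted-norm preconditioners for a multi-layer tide model, arXiv:2207.02116.
\bibitem{XC} J. Xu, X.-C. Cai, A preconditioned GMRES method for nonsymmetric or indefinite problems, Math. Comp. 59 (1992) 311--319.
\bibitem{EN} Y.~A. Erlangga, R. Nabben, Deflation and balancing preconditioners for Krylov subspace methods applied to nonsymmetric matrices, SIAM J. Matrix Anal. Appl. 30 (2008) 684--699.
\bibitem{SS} N. Spillane, D.~B. Szyld, New convergence analysis of GMRES with weighted norms, preconditioning and deflation, leading to a new deflation space, arXiv:2312.13625.
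\bibitem{AFW} D.~N. Arnold, R.~S. Falk, R. Winther, Multigrid in $H(\mathrm{div})$ and $H(\mathrm{curl})$, Numer. Math. 85 (2000) 197--217.
\bibitem{Szyld} D.~B. Szyld, The many proofs of an identity on the norm of oblique projections, Numer. Algorithms 42 (2006) 309--323.
\bibitem{MP} A. M{\aa}lqvist, D. Peterseim, Localization of elliptic multiscale problems, Math. Comp. 83 (2014) 2583--2603.
\bibitem{Sch} J. Sch\"oberl, A posteriori error estimates for Maxwell equations, Math. Comp. 77 (2008) 633--649.
\bibitem{Veeser} A. Veeser, Approximating gradients with continuous piecewise polynomial functions, Found. Comput. Math. 16 (2016) 723--750.
\bibitem{Wid} O. Widlund, A Lanczos method for a class of nonsymmetric systems of linear equations, SIAM J. Numer. Anal. 15 (1978) 801--812.
\bibitem{BHV} E.~G. Boman, B. Hendrickson, S. Vavasis, Solving elliptic finite element systems in near-linear time with support preconditioners, SIAM J. Numer. Anal. 46 (2008) 3264--3284.
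\bibitem{Cohen} M.~B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A.~B. Rao, A. Sidford, Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations, FOCS 2018; arXiv:1811.10722.
\bibitem{BGN} Z.-Z. Bai, G.~H. Golub, M.~K. Ng, Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems, SIAM J. Matrix Anal. Appl. 24 (2003) 603--626.
\end{thebibliography}
\end{document}
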